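# Topology of the robust efficient set in convex multi-objective programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Robust solution; Nonsmooth optimization; Connectedness; Proper efficiency

## Abstract

Zamani, Soleimani-damaneh, and Kabgani (2015) call an efficient solution robust if it stays efficient under all small linear perturbations of the objectives. We ask whether one can move between the robust solutions of a convex problem without losing robustness. With $n\ge2$ variables and $p\ge n+1$ objectives, the robust set can be homeomorphic to $U\times\mathbb R$ for any open $U\subseteq\mathbb R^{n-1}$. After almost every linear perturbation, however, it is $(p-n-2)$-connected, hence path-connected if $p\ge n+2$, and it is contractible if $p\ge2n$. This is proved on every compact convex feasible set, for a class of convex objectives that includes the $C^{1,1}$ and the semialgebraic ones. The thresholds are sharp, and generic connectedness can fail for $C^1$ convex objectives however large $p$ is. For generically perturbed unconstrained $C^\infty$ strongly convex problems with $p\ge n+1$, the robust set is contractible exactly when every properly efficient solution is robust. If also $2p\ge3n-3$, its reduced mod 2 homology is the homology of the set of nonrobust properly efficient solutions, shifted by $p-n-1$ degrees.

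## 1. Introduction

Connectedness of the efficient set allows a decision maker to pass from one efficient solution to another by gradual adjustments. It is classical for convex problems with compact feasible sets (Ehrgott, 2005, Chapter 3), and contractibility was studied by Peleg (1972) and Luc (1985). Hieu (2026) treats the weakly efficient sets of convex polynomial problems without boundedness. Ward (1989) described efficient sets when objectives outnumber variables. Hamada, Hayano, Ichiki, Kabata, and Teramoto (2020) considered the opposite situation, with sufficiently many variables. They showed that a generic linear perturbation turns the efficient set of a smooth strongly convex problem into a topological simplex.

Georgiev, Luc, and Pardalos (2013) singled out the efficient solutions of a linear problem that survive small changes in the objective coefficients. Zamani et al. (2015) carried this notion of robustness to nonsmooth nonlinear problems. They characterized robust solutions of convex problems, computed a robustness radius, and proved that robustness implies proper efficiency on compact feasible sets. They also observed that the converse fails, and that an unconstrained differentiable problem needs $p\ge n+1$ objectives in $n$ variables to have a robust solution. Rahimi and Soleimani-damaneh (2018, 2020) extended the characterizations to general ordering cones. For the related notion of highly robust efficiency, see Dranichak and Wiecek (2019) and Rahimi and Soleimani-damaneh (2025).

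These characterizations concern one solution at a time. Here we ask whether two robust solutions can be joined by a path of robust solutions and, more generally, what topology the robust set can have. We are not aware of an earlier study of this question for the notion of Zamani et al. (2015). Theorems on the efficient set do not answer it, because deleting the nonrobust points may cut that set into pieces.

We show that convexity alone excludes cavities but permits the homotopy type of any open subset of $\mathbb R^{n-1}$. For a large class of nonsmooth convex problems on compact sets, the generic answer depends on $p-n$: each objective beyond the first $n+1$ gives one more degree of connectedness. For generic unconstrained smooth strongly convex problems, the topology that remains detects exactly whether proper efficiency implies robustness.

Section 2 fixes the notation. Section 3 treats unperturbed problems, and Section 4 proves generic connectedness. Section 5 relates the topology of the robust set to proper efficiency. Section 6 shows that the thresholds are sharp and that the regularity assumption cannot be dropped.

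## 2. Preliminaries

Vector inequalities, exponentials, logarithms and the positive part $a^+$ are taken componentwise, and $e=(1,\dots,1)^T$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The $i$th row of a matrix $C$ is $C^i$. We write $\mathbb S^j$ for the unit sphere of $\mathbb R^{j+1}$ and $\mathcal H^s$ for $s$-dimensional Hausdorff measure.

Throughout, $\Omega\subseteq\mathbb R^n$ is closed and convex with more than one point, and $f:\mathbb R^n\to\mathbb R^p$ has convex components. For a $p\times n$ matrix $C$, consider

$$\min\ f_C(x):=f(x)+Cx\quad\text{s.t. } x\in\Omega. \tag{1}$$

A point $x\in\Omega$ is efficient if no $z\in\Omega$ satisfies $f_C(z)\le f_C(x)$ and $f_C(z)\ne f_C(x)$. Let $P(C)$ be the set of properly efficient solutions. By Geoffrion (1968), it consists of the minimizers on $\Omega$ of the functions $\lambda^Tf_C$ with $\lambda>0$.

**Definition 2.1** (Zamani et al., 2015). A point is a *robust solution* of (1) if it is efficient for $f_{C+D}$ whenever $\|D\|$ is sufficiently small. The set of these points is denoted by $R(C)$, and $R=R(0)$.

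Let $T_\Omega(x)$ be the tangent cone and $f'(x;d)$ the vector of directional derivatives. The robustness radius in Theorem 4.2 of Zamani et al. (2015) is

$$\rho(x)=\min\{\|f'(x;d)^+\|:\ d\in T_\Omega(x),\ \|d\|=1\}.$$

We set $\rho=0$ outside $\Omega$.

**Lemma 2.1.**

*(i) A point $x\in\Omega$ belongs to $R$ if and only if $\rho(x)>0$, that is, no nonzero $d\in T_\Omega(x)$ satisfies $f'(x;d)\le0$. In that case $x$ is the only $z\in\Omega$ with $f(z)\le f(x)$, and $x\in R(C)$ whenever $\|C\|<\rho(x)$.*

*(ii) If $f$ is differentiable at $x\in\operatorname{int}\Omega$, then $x\in R$ if and only if the Jacobian $Df(x)$ is injective and $Df(x)^T\lambda=0$ for some $\lambda>0$.*

**Proof.** If $z\in\Omega$ and $f(z)\le f(x)$, then $z-x\in T_\Omega(x)$ and $f'(x;z-x)\le0$. Thus $\rho(x)>0$ forces $z=x$ and implies efficiency. The equivalence in (i) is now Theorem 3.3 of Zamani et al. (2015). Replacing $f$ by $f_C$ changes $\rho$ by at most $\|C\|$. Part (ii) follows from (i) and Stiemke's theorem of the alternative. □

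We call (1) a *smooth problem* if $\Omega=\mathbb R^n$ and every $f_i$ is $C^\infty$ and strongly convex. Then $\rho$ is continuous, and every $R(C)$ is open.

**Remark 2.1.** For a smooth problem and $C$ in a bounded set, $f_C'(x;-x)\le f_C(0)-f_C(x)<0$ when $\|x\|$ is large. Hence $\Omega$ can be replaced by a large closed ball about the origin without changing these sets $R(C)$.

A space is *$k$-connected* if it is nonempty and, for $0\le j\le k$, every continuous map of $\mathbb S^j$ into it extends over the closed unit ball. Thus $(-1)$-connected means nonempty and $0$-connected means path-connected. We write $H_j$ and $\tilde H_j$ for singular and reduced singular homology with coefficients in $\mathbb Z_2$. The Hurewicz theorem, Alexander duality and the Thom isomorphism can be found in Spanier (1966).

## 3. The shape of the robust set

The robustness radius obeys a minimum principle, which prevents the robust set from enclosing a cavity.

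**Theorem 3.1.** *Every $x\in\mathbb R^n$ is the origin of a ray on which $\rho\le\rho(x)$. In particular, $\mathbb R^n\setminus R$ has no bounded component. If $R$ is open, then $\tilde H_j(R)=0$ for all $j\ge n-1$.*

**Proof.** If $x\notin\Omega$, take a ray that misses $\Omega$. Otherwise let $d$ attain the minimum defining $\rho(x)$, and let $z=x-sd$ with $s>0$. If $z\notin\Omega$, then $\rho(z)=0$. If $z\in\Omega$, then $d\in T_\Omega(z)$ and $f'(z;d)\le f'(x;d)$ by convexity, so $\rho(z)\le\rho(x)$.

The complement of $R$ in the sphere $\mathbb R^n\cup\{\infty\}$ is therefore connected. The last assertion follows from Alexander duality. □

We next introduce a family of problems that is used here and in Section 6. Let $n\ge2$ and $p=n+c$ with $c\ge1$. Write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and $d=(d',d_n)$.

Fix an open simplex $S\subset\mathbb R^{n-1}$, with vertices $v_1,\dots,v_n$, that contains the closed ball of radius 4 about the origin. Let $V=\{x:\|x\|<3+\max_i\|v_i\|\}$, and let $\chi$ be a compactly supported $C^\infty$ function equal to 1 on $V$. Given a $C^\infty$ map $w:\mathbb R^{n-1}\to\mathbb R^c$, define

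$$f_i(x)=\tfrac12\|x\|^2-v_i^Tu\quad(1\le i\le n),\qquad f_{n+l}(x)=\tfrac12\|x\|^2-\epsilon\chi(x)\,t\,w_l(u)\quad(1\le l\le c). \tag{2}$$

If $w$ is linear, we take $\chi\equiv1$ instead, so that all objectives are quadratic.

**Lemma 3.2.** *For all sufficiently small $\epsilon>0$, (2) defines a smooth problem with $R(C)\subseteq V$ for $\|C\|\le1$. A point $(u,t)\in V$ belongs to $R$ if and only if $w(u)\ne0$ and some $\mu\in\mathbb R^c$ satisfies*

$$\mu>0,\qquad e^T\mu<1,\qquad t=\epsilon\mu^Tw(u),\qquad u-\epsilon t\,Dw(u)^T\mu\in(1-e^T\mu)S. \tag{3}$$

**Proof.** For small $\epsilon$, all Hessians are at least $\frac12I$, and $Df_C(x)x>0$ whenever $x\notin V$ and $\|C\|\le1$. This gives the first assertion. On $V$,

$$Df(x)d=(x^Td)\,e-\big(v_1^Td',\dots,v_n^Td',\ \epsilon d_nw(u)+\epsilon t\,Dw(u)d'\big). \tag{4}$$

Hence (3) says exactly that $\mu$ is the last block of a vector $\lambda>0$ with $e^T\lambda=1$ and $Df(x)^T\lambda=0$.

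When such a vector exists, $Df(x)d=0$ is equivalent to $Df(x)d\in\mathbb Re$. The numbers $v_i^Td'$ are all equal only if $d'=0$. By (4), the kernel of $Df(x)$ is therefore given by $d'=0$ and $d_nw(u)=0$. Now apply Lemma 2.1(ii). □

The next theorem shows that smoothness and strong convexity do not make the robust set simple.

**Theorem 3.3.** *Let $n\ge2$, $p\ge n+1$, and let $U\subseteq\mathbb R^{n-1}$ be open. There is a smooth problem for which $R$ is homeomorphic to $U\times\mathbb R$.*

**Proof.** Repeating an objective does not change $R$, so assume $p=n+1$. After a homeomorphism, $U$ lies in the open unit ball. Use (2) with a $C^\infty$ function $w\ge0$ such that $\{w>0\}=U$. Let $\kappa$ be the gauge of $S$, which is 1-Lipschitz, and put

$$\psi(u,\mu)=\kappa\big(u-\epsilon^2\mu^2w(u)\nabla w(u)\big)+\mu .$$

For small $\epsilon$, Lemma 3.2 shows that $R$ consists of the points $(u,\epsilon\mu w(u))$ with $u\in U$, $0<\mu<1$ and $\psi(u,\mu)<1$.

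If also $2\epsilon^2\max\|w\nabla w\|<1$, then $\psi(u,\cdot)$ is strictly increasing on $[0,1]$, and $\psi(u,0)<1\le\psi(u,1)$ for $u\in U$. So $\psi(u,\mu)=1$ has a unique root $m(u)\in(0,1]$, which is continuous in $u$. Thus

$$R=\{(u,t):\ u\in U,\ 0<t<\epsilon m(u)w(u)\},$$

and this set is homeomorphic to $U\times\mathbb R$. □

## 4. Connectedness under generic perturbation

We need a regularity condition that allows nonsmooth objectives.

**Definition 4.1.** A convex function $g:\mathbb R^n\to\mathbb R$ is *admissible* if $\mathbb R^n\times\mathbb S^{n-1}$ is a countable union of sets on each of which $(x,d)\mapsto g'(x;d)$ is Lipschitz.

Convex functions with locally Lipschitz gradients are admissible. So are convex semialgebraic functions: their directional derivatives are semialgebraic in $(x,d)$, hence $C^1$ on each manifold of a finite partition (van den Dries, 1998, Chapter 7). Finite sums and finite maxima of admissible functions are admissible.

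The following theorem also allows one arbitrary convex term, of the form considered in Section 6 of Zamani et al. (2015).

**Theorem 4.1.** *Let $\Omega$ be compact and $p\ge n+1$. Suppose that $f(x)=g(x)+h(x)q$, where each $g_i$ is admissible, $h:\mathbb R^n\to\mathbb R$ is convex, and $0\ne q\ge0$. Then for Lebesgue almost every $C$:*

*(i) $R(C)$ is $(p-n-2)$-connected. In particular, it is path-connected if $p\ge n+2$.*

*(ii) If $p\ge2n$, then $R(C)=P(C)$ and this set is contractible.*

We parametrize the properly efficient values by $\mathbb R^p$, bound the size of the set of parameters that give nonrobust values, and move homotopies off that set. Contracting efficient sets by continuous selections goes back to Peleg (1972) and Luc (1985).

Let $\Omega$ be compact. For $a\in\mathbb R^p$ and $\tau>0$, let $y_\tau(a)$ minimize $\sum_i\exp((y_i-a_i)/\tau)$ over $y\in f(\Omega)$. The minimizer is unique, since the midpoint of two feasible points with different optimal images would give a smaller sum. By compactness, $y_\tau(a)$ is continuous in $(a,\tau)$.

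For $x\in\Omega$, we have

$$f(x)=y_\tau(a)\iff x\text{ minimizes }\lambda^Tf\text{ on }\Omega,\ \text{ where }\lambda=\exp\big((f(x)-a)/\tau\big). \tag{5}$$

Indeed, the convex function $\sum_i\exp((f_i-a_i)/\tau)$ has directional derivative $\lambda^Tf'(x;\cdot)/\tau$ at $x$. Define

$$B=\{a\in\mathbb R^p:\ y_1(a)\notin f(R)\}.$$

The next lemma requires neither that $R$ be open nor that $B$ be closed.

**Lemma 4.2.** *Let $\Omega$ be compact. If $1\le j<p$ and $\mathcal H^{p-j}(B)=0$, then every continuous map $\mathbb S^{j-1}\to R$ extends over the closed unit ball. If $B=\emptyset$, then $R$ is contractible.*

**Proof.** By Lemma 2.1(i), each point of $f(R)$ has only one preimage in $\Omega$. Since $\Omega$ is compact, $f:R\to f(R)$ is a homeomorphism. We may therefore work in $f(R)$.

For $b\in f(\Omega)$, comparison with the candidate $y=b$ gives $y_\tau(b)\le b+(\tau\log p)e$. Compactness and efficiency then imply

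$$y_\tau(b)\to\bar b\quad\text{as }\tau\downarrow0\text{ and }f(R)\ni b\to\bar b\in f(R). \tag{6}$$

If $B=\emptyset$, or not, two applications of (5) give

$$y_\tau(b)=y_1(\beta(b,\tau)),\qquad\text{where }\ \beta(b,\tau)=y_\tau(b)-\frac{y_\tau(b)-b}{\tau}. \tag{7}$$

Suppose first that $B=\emptyset$. By (6) and (7), the maps $y_\tau$, $0<\tau\le1$, together with the identity at $\tau=0$, form a homotopy in $f(R)$. Its end map $y_1$ factors through $\mathbb R^p$, so $f(R)$ is contractible.

Now suppose that $\mathcal H^{p-j}(B)=0$, and let $\gamma:\mathbb S^{j-1}\to f(R)$ be continuous. On the open unit ball $O\subset\mathbb R^j$, define the continuous map

$$\alpha(rs)=\min\{1,2r\}\,\beta(\gamma(s),1-r),\qquad 0\le r<1,\ s\in\mathbb S^{j-1}.$$

By (6) and (7), $y_1\circ\alpha$ extends continuously to the boundary by $\gamma$. Uniform continuity on compact sets provides a smooth function $\eta:O\to(0,1]$ such that

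$$\|a-\alpha(z)\|\le2\eta(z)\ \Longrightarrow\ \|y_1(a)-y_1(\alpha(z))\|\le1-\|z\|. \tag{8}$$

Choose a smooth map $\tilde\alpha:O\to\mathbb R^p$ with $\|\tilde\alpha-\alpha\|\le\eta$.

The product of $O$ with a set of diameter at most $r\le1$ can be covered by a constant times $r^{-j}$ sets of diameter at most $2r$. Hence $\mathcal H^p(B\times O)=0$. The locally Lipschitz map $(a,z)\mapsto(a-\tilde\alpha(z))/\eta(z)$ therefore sends $B\times O$ to a null subset of $\mathbb R^p$.

Choose $v$ outside this null set with $\|v\|\le1$. Then $\tilde\alpha+\eta v$ avoids $B$, so $y_1\circ(\tilde\alpha+\eta v)$ maps $O$ into $f(R)$. By (8), it extends continuously to the boundary by $\gamma$. □

To estimate $B$, we use the proximal parametrization of Minty (1962).

**Proof of Theorem 4.1.** Let $B_C$ be the set $B$ formed with $f_C$. Suppose that $x\notin R(C)$ minimizes $\lambda^Tf_C$ on $\Omega$, with $\lambda>0$. Some unit vector $d\in T_\Omega(x)$ satisfies $f_C'(x;d)\le0$, while optimality gives $\lambda^Tf_C'(x;d)\ge0$. Therefore

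$$g'(x;d)+h'(x;d)\,q+Cd=0. \tag{9}$$

By (5), each $a\in B_C$ arises from such a triple $(x,\lambda,d)$ through

$$a=f(x)+Cx-\log\lambda. \tag{10}$$

Fix a countable cover $\{Q_\nu\}$ of $\mathbb R^n\times\mathbb S^{n-1}$ such that $g'$ is Lipschitz on each $Q_\nu$.

(i) For $\lambda>0$ and $z\in\mathbb R^n$, let $\xi(\lambda,z)$ be the minimizer of $\lambda^Tf+\frac12\|\cdot-z\|^2$ on $\Omega$. Let $L$ be a Lipschitz constant of $f$ on $\Omega$. Adding the strong convexity inequalities at two minimizers gives

$$\|\xi(\lambda,z)-\xi(\bar\lambda,\bar z)\|\le L\|\lambda-\bar\lambda\|+\|z-\bar z\|.$$

Take $a\in B_C$ and a corresponding triple $(x,\lambda,d)$. Put $z=x-C^T\lambda$. Up to a constant, $\lambda^Tf+\frac12\|\cdot-z\|^2$ equals $\lambda^Tf_C+\frac12\|\cdot-x\|^2$, so $x=\xi(\lambda,z)$. Multiplying (9) by $\lambda^T$ yields

$$h'(x;d)=-\frac{\lambda^Tg'(x;d)+(x-z)^Td}{\lambda^Tq}. \tag{11}$$

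Choose $k$ and $\nu$ with $d_k\ne0$ and $(x,d)\in Q_\nu$. Let $\hat C$ be $C$ with its last row and $k$th column deleted. The pair $(C,a)$ is recovered from $(\lambda,z,d,\hat C)$ as follows.

1. Set $x=\xi(\lambda,z)$ and compute $h'(x;d)$ from (11).
2. Obtain the first $p-1$ entries of the $k$th column of $C$ from (9).
3. Obtain the last row of $C$ from $C^T\lambda=x-z$.
4. Obtain $a$ from (10).

For fixed $k$ and $\nu$, this procedure is locally Lipschitz on the set of data for which it is used. That set lies in a manifold of dimension

$$p+n+(n-1)+(p-1)(n-1)=pn+n.$$

Thus $\mathcal B=\{(C,a):a\in B_C\}$ satisfies $\mathcal H^{pn+n+1}(\mathcal B)=0$. Eilenberg's inequality (Mattila, 1995, Theorem 7.7), applied to the projection $(C,a)\mapsto C$, gives

$$\int^*\mathcal H^{n+1}(B_C)\,dC\le\text{const}\cdot\mathcal H^{pn+n+1}(\mathcal B)=0.$$

Hence $\mathcal H^{n+1}(B_C)=0$ for almost every $C$. For such $C$ we have $B_C\ne\mathbb R^p$, so $R(C)\ne\emptyset$. Moreover, Lemma 4.2 applies for $1\le j\le p-n-1$. This proves (i).

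(ii) Suppose that (9) holds for some $x$ and some unit vector $d$. Choose $\zeta\in\partial h(x)$ with $h'(x;d)=\zeta^Td$, and put $z=x+\zeta$. Then $x$ is the proximal point of $z$ for $h$, so $x$ and $\zeta$ are Lipschitz functions of $z$.

For fixed $k$ and $\nu$ as above, (9) expresses the $k$th column of $C$ as a locally Lipschitz function of $z$, $d$ and the other columns. These data lie in a manifold of dimension $n+(n-1)+p(n-1)$, which is less than $pn$ when $p\ge2n$.

So for almost every $C$, (9) has no solution. Then $P(C)\subseteq R(C)$ and $B_C=\emptyset$. The reverse inclusion is Theorem 3.1 of Zamani et al. (2015), and contractibility follows from Lemma 4.2. □

Theorems 3.1 and 4.1, Remark 2.1 and the Hurewicz theorem give the following corollary.

**Corollary 4.3.** *For a smooth problem with $p\ge n+1$ and almost every $C$, we have $\tilde H_j(R(C))=0$ unless $p-n-1\le j\le n-2$.*

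## 5. The gap between robustness and proper efficiency

In this section we describe the homology that Corollary 4.3 leaves open. For a smooth problem, put

$$\Sigma_k(C)=\{x\in P(C):\ \operatorname{rank}Df_C(x)=n-k\}.$$

By Lemma 2.1(ii), $\Sigma_0(C)=R(C)$. The sets $\Sigma_k(C)$ with $k\ge1$ partition $P(C)\setminus R(C)$. Weighted sums, rank strata and generic linear perturbations are also the tools of Hamada et al. (2020), whose genericity theorem concerns $p\le n$.

**Theorem 5.1.** *Consider a smooth problem with $c=p-n\ge1$. For almost every $C$, the following hold.*

*(i) For $0\le j\le2c-1$, we have $\tilde H_j(R(C))\cong H_{j-c+1}(\Sigma_1(C))$.*

*(ii) If $2p\ge3n-3$, then for every $j\ge0$,*

$$\tilde H_j(R(C))\cong H_{j-c+1}\big(P(C)\setminus R(C)\big).$$

*(iii) The following are equivalent: $R(C)=P(C)$; $R(C)$ is contractible; $\tilde H_{c-1}(R(C))=0$.*

**Proof.** Let $\Lambda=\{\lambda>0:e^T\lambda=1\}$, and let $x_C(\lambda)$ be the minimizer of $\lambda^Tf_C$. By the implicit function theorem it is smooth in $(\lambda,C)$, and $x_C(\Lambda)=P(C)$. Let $M_C(\lambda)$ consist of the first $p-1$ rows of $Df_C(x_C(\lambda))$. The last row is a linear combination of these, so deleting it preserves the rank.

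*Step 1: the strata of weights.* If $D^T\lambda=0$, replacing $C$ by $C+D$ leaves $x_C(\lambda)$ unchanged and adds the first $p-1$ rows of $D$ to $M_C(\lambda)$. These rows are arbitrary, so $(\lambda,C)\mapsto M_C(\lambda)$ is a submersion.

By the parametric transversality theorem (Guillemin & Pollack, 1974, Chapter 2), for almost every $C$ the map $M_C$ is transverse to every manifold of matrices of fixed rank. Fix such a $C$ and write $\Sigma_k=\Sigma_k(C)$. Each $\Lambda_k=x_C^{-1}(\Sigma_k)$ is then either empty or a submanifold of $\Lambda$ with

$$\operatorname{codim}\Lambda_k=k(c-1+k). \tag{12}$$

*Step 2: $x_C:\Lambda_k\to\Sigma_k$ is a homotopy equivalence.* The fibre over $x$ is $\Lambda\cap\ker Df_C(x)^T$, a relatively open convex set of dimension $c-1+k$. Since the rank is constant on $\Sigma_k$, the orthogonal projector onto $\ker Df_C(x)^T$ is continuous there.

Apply this projector to a positive multiplier at $x_0\in\Sigma_k$ and normalize. This gives a continuous section of $x_C$ near $x_0$ in $\Sigma_k$. A partition of unity gives a global section $\ell$. Straight segments in the fibres deform the identity of $\Lambda_k$ to $\ell\circ x_C$.

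*Step 3: proof of (i).* The set $\bigcup_{k\ge2}\Lambda_k$ is closed in $\Lambda$. By (12), it is a finite union of submanifolds of codimension at least $2c+2$. By general position, its complement $\Lambda'=\Lambda_0\cup\Lambda_1$ in the convex set $\Lambda$ is $2c$-connected.

Now $\Lambda_1$ is a closed submanifold of codimension $c$ in $\Lambda'$. The exact sequence of the pair $(\Lambda',\Lambda_0)$ and the Thom isomorphism give, for $j+1\le2c$,

$$\tilde H_j(\Lambda_0)\cong H_{j+1}(\Lambda',\Lambda_0)\cong H_{j+1-c}(\Lambda_1). \tag{13}$$

Together with Step 2, this proves (i).

*Step 4: proof of (ii).* A nonempty $\Lambda_k$ contains a fibre of dimension $c-1+k$. By (12), $(k+1)(c-1+k)\le p-1$. For $k\ge2$, this implies $3(c+1)\le p-1$, that is, $2p\le3n-4$.

Under the assumption of (ii), it follows that $\Lambda'=\Lambda$ and $\Sigma_1=P(C)\setminus R(C)$. Since $\Lambda$ is contractible, (13) holds for every $j\ge0$.

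*Step 5: proof of (iii).* If $R(C)=P(C)$, then $\Lambda_0=\Lambda$, and $R(C)$ is contractible by Step 2. Contractibility implies $\tilde H_{c-1}(R(C))=0$.

Finally, suppose that $R(C)\ne P(C)$, and take $\lambda\in\Lambda_k$ with $k\ge1$. Choose an invertible block of order $n-k$ in $M_C(\lambda)$. Its Schur complement defines a map $N$ from a neighbourhood of $\lambda$ to the $(c-1+k)\times k$ matrices, with

$$N(\lambda)=0,\qquad\operatorname{rank}M_C=n-k+\operatorname{rank}N.$$

Transversality means that $N$ is a submersion at $\lambda$. Its image therefore contains a matrix of rank $k-1$, so $\Lambda_1\ne\emptyset$. By (i), $\tilde H_{c-1}(R(C))\cong H_0(\Sigma_1)\ne0$. □

The two ends of the range $n+1\le p\le2n-1$ are particularly simple.

**Corollary 5.2.** *Consider a smooth problem with $n\ge2$. For almost every $C$:*

*(i) If $p=n+1$, every properly efficient solution is robust if and only if $R(C)$ is connected.*

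*(ii) If $p=2n-1$, the number of nonrobust properly efficient solutions equals $\dim\tilde H_{n-2}(R(C))$.*

**Proof.** Since $R(C)$ is open, (i) is Theorem 5.1(iii) with $c=1$. In (ii), Step 4 gives $\Sigma_1=P(C)\setminus R(C)$. Both $\Lambda_1$ and the fibres of $x_C$ in it have dimension $n-1$, so these fibres are its components. Now use (13) with $j=c-1=n-2$. □

## 6. Sharpness of the results

We first show that every degree allowed by Corollary 4.3 occurs for an open set of perturbations.

**Theorem 6.1.** *Let $p\ge n+1$ and $p-n-1\le j\le n-2$. There is a smooth problem such that $\tilde H_j(R(C))\ne0$ for all sufficiently small $C$. If $j=p-n-1$, the objectives can be taken quadratic.*

**Proof.** Put $c=p-n$ and $\hat u=(u_1,\dots,u_{j+1})$. Use (2) with

$$w(u)=\begin{cases}(u_1,\dots,u_c),& j=c-1,\\ (u_1,\dots,u_{c-1},\ u_c-2\|\hat u\|^2),& j\ge c.\end{cases}$$

In both cases $w(u)\ne0$ when $\|\hat u\|=1$. Set $\mu=e/(2c)$ and, for $\hat u\in\mathbb S^j$, define

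$$\sigma(\hat u)=\big(u,\ \epsilon\mu^Tw(u)\big),\qquad u=(\hat u,0).$$

Since $S/2$ contains the ball of radius 2, Lemma 3.2 gives $\sigma(\mathbb S^j)\subset R$ for small $\epsilon$, which we now fix. The radius $\rho$ has a positive minimum on this compact set. Hence $\sigma(\mathbb S^j)\subset R(C)$ for small $C$.

We next find nonrobust points that link this sphere. For small $C$, the $n$ linear equations

$$-v_i^Td'+C^i(d',1)=\theta,\qquad i=1,\dots,n,$$

have a unique solution $(d_C',\theta_C)$, which tends to zero with $C$. Put $d_C=(d_C',1)$ and $(b_C)_l=(C^{n+l}d_C-\theta_C)/\epsilon$. By (4), a point $x=(u,t)\in V$ satisfies $Df_C(x)d_C\in\mathbb Re$ whenever

$$w(u)+Dw(u)(t\,d_C')=b_C. \tag{14}$$

At such a point, either $Df_C(x)d_C\le0$ or $Df_C(x)(-d_C)\le0$. So $x\notin R(C)$.

Equation (14) involves $u$ only through $\hat u$. Restrict it to $\hat u=(\zeta,0)$ with $\zeta\in\mathbb R^c$. When the parameters $t\,d_C'$ and $b_C$ vanish, $\zeta=0$ is a solution and the Jacobian in $\zeta$ is the identity. These parameters tend to zero with $C$, uniformly on $V$. For small $C$, the implicit function theorem thus gives a continuous solution $\zeta_C(t)$ with $\|\zeta_C(t)\|<1$ for all $t$ that occur in $V$.

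Consequently $\Pi(u,t)=\hat u-(\zeta_C(t),0)$ maps $R(C)$ continuously into $\mathbb R^{j+1}\setminus\{0\}$. The map $\Pi\circ\sigma$ is at distance less than 1 from the inclusion of $\mathbb S^j$, so the two are homotopic in $\mathbb R^{j+1}\setminus\{0\}$. Hence $\sigma$ represents a nonzero class in $\tilde H_j(R(C))$. □

By Remark 2.1, these examples can be placed on a closed ball. So for $n+1\le p\le2n-1$, the degree $p-n-2$ in Theorem 4.1 cannot be increased, and contractibility can fail. For $p\le n$, a smooth problem has no robust solution (Zamani et al., 2015, Remark 3.1).

Our last result shows that admissibility cannot be dropped, whatever the number of objectives. We use the following special case of the $C^1$ convex extension theorem of Azagra and Mudarra (2017). Let $K\subset\mathbb R^n$ be compact, and let $F:K\to\mathbb R$ and $G:K\to\mathbb R^n$ be continuous, with

$$0<F(x)-F(z)-G(z)^T(x-z)\le\|x-z\|^2\quad\text{for distinct }x,z\in K. \tag{15}$$

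Then $F$ extends to a convex $C^1$ function on $\mathbb R^n$ whose gradient on $K$ is $G$.

**Theorem 6.2.** *Let $n\ge2$, $p\ge n+1$ and $\Omega=\{x:\|x\|\le2\}$. There are strongly convex $C^1$ objectives such that $R(C)$ has infinitely many components for every sufficiently small $C$.*

**Proof.** Take a Cantor set $\Gamma\subset[-1,1]$, a homeomorphism $\iota:\Gamma\times\Gamma\to\Gamma$, and a continuous surjection $\pi:\Gamma\to[-1,1]^p$. Define $\phi(\iota(k,l))=\pi(k)$, and extend $\phi$ to a continuous map $\mathbb R\to\mathbb R^p$.

Keep the vertices $v_1,\dots,v_n$ of Section 3, and put $v_i=0$ for $i>n$. On $K=\Omega\cap\{t=0\}$, the data

$$F_i(u,0)=\tfrac14\|u\|^2-v_i^Tu,\qquad G_i(u,0)=\big(\tfrac12u-v_i,\ \phi_i(u_1)\big)$$

satisfy (15), with middle term $\frac14\|x-z\|^2$. Extend them and add $\frac14\|x\|^2$. This gives strongly convex $C^1$ functions $f_i$ with

$$\nabla f_i(u,0)=\big(u-v_i,\ \phi_i(u_1)\big)\quad\text{on }K. \tag{16}$$

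Let $\omega_i=1$ for $i\le n$ and $\omega_i=-1$ for $i>n$. For $s\in[-1,1]$, put $u^s=(s,0,\dots,0)$, and let $A(s)$ be the matrix with rows $(u^s-v_i,\omega_i)$. Its first $n$ rows show that it is injective. Since $u^s\in S/2$, there is $\lambda>0$ with

$$\sum_{i\le n}\lambda_i=\sum_{i>n}\lambda_i=\tfrac12,\qquad\sum_i\lambda_iv_i=u^s,$$

and then $A(s)^T\lambda=0$. Hence $A(s)d\le0$ only for $d=0$. By compactness,

$$\delta=\min\{\|(A(s)d)^+\|:\ |s|\le1,\ \|d\|=1\}>0.$$

Fix $C$ with $\|C\|<\min\{\delta,1\}$. Denote its last column by $-b$, and let $C_0$ be $C$ with that column replaced by zero. We make two observations.

(a) *If $\phi(s)=b$, then no point of $R(C)$ has first coordinate $s$.* Let $(u,t)\in\Omega$ with $u_1=s$. By (16), the derivative of $f_C$ at $(u,0)$ in the direction $(0,1)$ vanishes. This direction lies in $T_\Omega(u,0)$, so $(u,0)\notin R(C)$. By convexity $f_C(u,0)\le f_C(u,t)$, so Lemma 2.1(i) also excludes $(u,t)$ when $t\ne0$.

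(b) *If $|s|\le1$ and $\phi(s)=b+r\omega$ with $r>0$, then $(u^s,0)\in R(C)$.* Indeed,

$$Df_C(u^s,0)\,d=(A(s)+C_0)(d',rd_n).$$

Since $\|C_0\|<\delta$, this vector has a positive component whenever $d\ne0$.

The point $b$ is interior to $[-1,1]^p$. Choose $r_m\downarrow0$ and $k_m\in\Gamma$ with $\pi(k_m)=b+r_m\omega$. After passing to a subsequence, $k_m\to k$ and $\pi(k)=b$. Let $Z$ be the infinite set $\iota(\{k\}\times\Gamma)$, and let $J$ be the projection of $R(C)$ onto the first coordinate.

By (a), $Z\cap J=\emptyset$. By (b), $\iota(k_m,l)\in J$ for all $m$ and $l$, so $Z\subseteq\operatorname{cl}J$. If $R(C)$ had finitely many components, $J$ would be a finite union of intervals and $\operatorname{cl}J\setminus J$ would be finite. This is impossible, since that set contains $Z$. □
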